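# Modulo Sampling Without Unfolding: The Bit Depth Needed to Acquire a Weak Signal Beside a Strong One

Claude

*Autonomous unpublished manuscript*

**Abstract.** A modulo analog-to-digital converter (ADC) receives a weak narrowband signal together with a signal $A$ times stronger. Their bands are known, are separated by a fixed guard band, and occupy fractions $\rho_2$ (weak) and $\rho_1$ (strong) of the Nyquist band. We ask how many bits per sample a single-channel modulo ADC needs to deliver the weak signal with a fixed worst-case accuracy, under input noise of size $1/A$. With a constant modulo threshold, at least $(\rho_1-o(1))\log_2A$ bits are necessary. If the threshold may follow a preset schedule, the strong signal can be cancelled without being unfolded. For large $A$ and all sufficiently small $\rho_2$, the minimum bit depth is then
$$\Theta\big(\log\log A+\rho_2\log(1/\rho_2)\log A\big).$$
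When $\rho_2\log A$ is below a constant, it is $\log_2\log_2A+O(1)$, so the dynamic range in decibels is proportional to the number of quantization *levels*. The constants depend on the strong band, the weak carrier and the accuracy. The upper bound is attained by an explicit decoder. The lower bound holds for every schedule and every decoder, and rests on a sharp bound for small integer vectors in generalized Reed–Solomon codes.

**Index Terms:** Modulo ADC, quantization, weak and strong signals, dynamic range, lattices.

## I. Introduction

A conventional ADC must span its strongest input and resolve its weakest, which costs one bit for every 6 dB between the two. A modulo ADC folds its input into a small interval before quantizing it [2]. Unquantized modulo samples determine a finite-energy bandlimited signal at any rate above Nyquist [3], although stable recovery requires an a priori bound on the signal [4].

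Bernardo, Shah and Eldar [1] studied quantized modulo samples and singled out the case of a weak and a strong signal in disjoint bands. Their receiver unfolds the sum and applies a digital channelizer. Their bound on the normalized error of the weak signal has order $A^2\,4^{-b}\,\mathrm{OF}^{-3}$, where $b$ is the bit depth and $\mathrm{OF}>3$ is the oversampling factor. At a fixed sampling rate, this guarantee still asks for $\log_2A-O(1)$ bits. Modulo receivers for weak and strong signals have also been developed for radar [7], [8], for full-duplex radio [9], and with learned decoders [10].

The best bit count known to us follows from the linear-prediction decoder of Ordentlich et al. [5]. For Gaussian inputs and a small overload probability it gives about $\rho_1\log_2A+O(1)$ bits, which is within a constant of the rate needed to describe the whole input. Time-varying thresholds are used in [5], [6] to start or adapt the unfolding.

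All these receivers reconstruct the strong signal. We show that this cost is avoidable when only the weak signal is wanted, and we determine the order of the cost that remains. In the model of Section II, our contributions are as follows.

1. A constant threshold needs $(\rho_1-o(1))\log_2A$ bits, however narrow the weak signal is (Theorem 1).
2. For small $\rho_2$, an explicit threshold schedule needs $O(\log\log A+\rho_2\log(1/\rho_2)\log A)$ bits. It needs only $\log_2\log_2A+O(1)$ bits if $\rho_2\log A$ is small (Theorem 2). The strong signal may fill everything outside the guard band.
3. No schedule and no decoder improve the first bound by more than a constant factor, or the second by more than a constant number of bits (Theorem 3).

Computing a sum from residues without recovering its terms is the idea of Körner and Marton [11], extended to real sources in [12]. It also appears in Hogenauer's filters [13]. Our use of a whole family of polynomial checks resembles the repair of Reed–Solomon codes [14]. The main work here is the converse, which must handle arbitrary real thresholds of arbitrarily different sizes.

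Section II gives the model and the recovery method. Section III states the guarantees, Section IV treats a wideband strong signal, and Section V concludes. Proofs are in the appendices.

*Notation:* Logarithms are in base 2, and $T=\log A$. We write $[N]=\{0,\dots,N-1\}$, and $\|x\|_{\mathbb T}$ for the distance from $x$ to $\mathbb Z$. The real polynomials of degree less than $d$ form $\mathcal P_d$. The DTFT of $h$ is $\hat h$, and the spectrum of a bounded sequence is the support of its distributional DTFT. For a smooth, real, even $\chi$, the sequence $h^\chi$ has DTFT $\chi\hat h$. By Cauchy–Schwarz and Parseval,
$$\|h^\chi\|_1\le C_\chi\max_{\operatorname{supp}\chi}\big(|\hat h|+|\hat h'|\big).\tag{1}$$
Positive constants $c,C$ may change from line to line.

## II. Problem Setup and Proposed Recovery Method

### A. Modulo ADC With a Threshold Schedule

Fix a nonempty symmetric finite union $\mathcal F_1$ of closed frequency arcs of positive length, and put $\rho_1=|\mathcal F_1|/2\pi$. Fix also a carrier $\Omega_0\in(0,\pi)\setminus\mathcal F_1$ and an accuracy $\varepsilon\in(0,1)$. An *admissible input* is a real sequence $f=f_1+f_2+\nu$ with the following parts.

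- The strong signal $f_1$ has spectrum in $\mathcal F_1$, and $\|f_1\|_\infty\le A$.
- The weak signal is $f_2[n]=u_I(n)\cos\Omega_0n+u_Q(n)\sin\Omega_0n$. Here $u_I,u_Q:\mathbb R\to[-1,1]$ are bandlimited to $[-\pi\rho_2/2,\pi\rho_2/2]$, and $0<\rho_2\le1$.
- The noise satisfies $\|\nu\|_\infty\le1/A$.

A *schedule* is any sequence of thresholds $\lambda[n]>0$. It may depend on all the parameters, but not on the input. Sample $n$ is reduced modulo $2\lambda[n]$ and rounded to one of $2^b$ levels. With $\gamma_n=1/(2\lambda[n])$, the output is
$$q[n]=\big\lfloor 2^b\gamma_nf[n]+\tfrac12\big\rfloor \bmod 2^b .$$
There is no analog memory, feedback or folding bit. We use only two properties of this map:
$$\|2^{-b}q[n]-\gamma_nf[n]\|_{\mathbb T}\le2^{-b-1},\tag{2}$$
$$\|\gamma_nf[n]\|_{\mathbb T}<2^{-b-1}\ \Longrightarrow\ q[n]=0.\tag{3}$$

Let $b^*(A,\rho_2)$ be the least $b$ for which some schedule and some function of $q$ estimate $u_I(n)$ and $u_Q(n)$ within $\varepsilon$, for all $n$ and all admissible inputs. Let $b_{\rm fix}(A,\rho_2)$ be the same quantity for constant schedules.

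### B. Recovery Without Unfolding

Choose integers $1\le m\le K$, and set $L=4K$ and $B=\binom Lm$. Define a window by
$$W(z)=\sum_{i\in[L]}w_iz^i=\Big(\frac{1+z}2\Big)^K\sum_{i\in[3K]}z^i .$$
Then $0<w_i\le1$, and $w_i=1$ for $K\le i<3K$.

Divide time into blocks of length $L$. On a block starting at $n_0\in2L\mathbb Z$, set
$$\tilde\gamma_i=\frac{w_i\cos\Omega_0(n_0+i)}{16B},\qquad \lambda[n_0+i]=\frac1{2|\tilde\gamma_i|}.$$
A sample with $\tilde\gamma_i=0$ gets any threshold and is ignored. For $j\in[m]$, the decoder computes
$$\sigma_j\equiv2^{-b}\sum_{i\in[L]}\binom ij\operatorname{sgn}(\tilde\gamma_i)\,q[n_0+i]\pmod 1,\qquad \sigma_j\in[-\tfrac12,\tfrac12).$$
For $0\le t\le2L$, let $P_t=\sum_{j\in[m]}p_j(t)\binom{\cdot}{j}$ be the unique element of $\mathcal P_m$ with
$$\sum_iw_iP_t(i)Q(i)=Q(t)\quad\text{for all }Q\in\mathcal P_m.\tag{4}$$
The estimate of $u_I(n_0+t)$ is $32B\sum_jp_j(t)\sigma_j$. The remaining blocks use the sine in place of the cosine and estimate $u_Q$.

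## III. Recovery Guarantees and Computational Complexity

The constants in this section depend only on $\mathcal F_1$, $\Omega_0$ and $\varepsilon$.

### A. Constant Thresholds

**Theorem 1.** *As $A\to\infty$, we have $b_{\rm fix}(A,\rho_2)\ge(\rho_1-o(1))T$, uniformly in $\rho_2$.*

*Proof:* See Appendix A.

Thus a decoder that skips unfolding cannot beat the slope $\rho_1$ unless the threshold varies.

### B. Scheduled Thresholds

**Theorem 2.** *There are $\rho_0,A_0,c,C>0$ such that, for $\rho_2\le\rho_0$ and $A\ge A_0$, the method of Section II-B with suitable $K,m$ achieves accuracy $\varepsilon$ with*
$$b\le\log T+C+C\rho_2T\log(1/\rho_2).$$
*If $\rho_2T\le c$, it does so with $b\le\log T+C$.*

*Proof:* See Appendix B.

The thresholds supply the real taps of a channel filter, and the decoder applies only integer weights, which respect reduction modulo 1. A filter of length $L=O(\log A)$ removes the strong signal, so the sum does not fold even though its terms do. Adding $L$ rounding errors costs $\log L$ bits. The binomial weights extract $m$ numbers from a block at a cost of $O(\log\binom Lm)$ bits.

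Our main result is the matching converse.

**Theorem 3.** *There are $A_0,c,C>0$ such that, for all $A\ge A_0$ and $0<\rho_2\le1$,*
$$b^*(A,\rho_2)\ge\max\big\{\log T-C,\ c\,\rho_2T\log(1/\rho_2)\big\}.$$
*For any smaller $b$ and any schedule, some absolutely summable admissible input with $\max_n|u_I(n)|=1$ produces the all-zero output.*

*Proof:* See Appendices C–E.

**Corollary 1.** *For $\rho_2\le\rho_0$ and large $A$,*
$$b^*(A,\rho_2)=\Theta\big(\log\log A+\rho_2\log(1/\rho_2)\log A\big).$$
*If also $\rho_2\log A\le c$, then $b^*(A,\rho_2)=\log\log A+O(1)$.*

The intuition for Theorem 3 comes from lattice duality. A strong signal can hide everything except what is seen by small integer combinations of the outputs that cancel it. Up to small errors, these combinations are integer words of a generalized Reed–Solomon code whose column multipliers are set by the schedule. Lemma 1 shows that $m$ independent words of length $N$ need entries of size $\binom Nm^{c}$, whatever the multipliers are. The binomial weights of Section II-B attain this size up to the value of $c$.

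A related duality connects the leakage resilience of Shamir's secret sharing [16] to list recovery of Reed–Solomon codes [17]. The general list-recovery bounds used in [17] give nothing for input lists as large as the code length, which is the range needed here.

**Remark:** Theorem 2 uses only (2), so a dither of a few quantization steps costs $O(1)$ bits. Theorem 3 concerns worst-case error and one modulo channel. It does not cover averaging over random dither, folding bits, feedback or other nonlinearities. The model also takes the thresholds to be exact. Sample-to-sample relative errors of size $\delta$ would act as input noise of size about $\delta A$.

### C. Computational Complexity

The proof of Theorem 2 takes $L=O(T)$ and $m=O(1+\rho_2T)$. With precomputed weights, the decoder performs $m$ multiply-accumulate operations modulo $2^b$ per sample and $O(m)$ real operations per output. Its delay is $O(T)$ samples. For $m=1$ it is one signed accumulator that is allowed to overflow.

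## IV. Case Study: A Wideband Strong Signal

Let $\mathcal F_1$ contain everything except two short arcs around $\pm\Omega_0$. The input is then sampled at its Nyquist rate, and $\rho_1$ is close to 1. By Theorem 1, a constant threshold needs almost as many bits as a conventional ADC. By Corollary 1, a schedule acquires a sufficiently narrow weak signal with $\log\log A+O(1)$ bits.

A simple instance can be checked by hand. Let $\Omega_0=\pi/2$ and let $u_I,u_Q$ be constant. Let $f_1[n]=v_1(n)+(-1)^nv_2(n)$, where $v_1,v_2$ are bandlimited to $[-\pi/4,\pi/4]$ and $\|v_1\|_\infty+\|v_2\|_\infty\le A$. The strong signal then occupies half of the Nyquist band.

Put $K=2^{b-5}-1$ and $\lambda[2i]=2^{K+1}/\binom Ki$ for $0\le i\le K$. Estimate $u_I$ by four times the centered residue of $2^{-b}\sum_i(-1)^iq[2i]$ modulo 1. The odd samples give $u_Q$ in the same way. The inequality $|v(t+1)-v(t-1)|\le2\sin(\pi/4)\|v\|_\infty$ for this band [20] bounds the error by
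$$\tfrac1{16}+2^{-K/2}A+1/A,$$
provided this quantity is below 1. For $b\ge11$, it is below $0.1$ when $\log A=2^{b-6}-5.5$. In the ideal model this is 159 dB at 11 bits and 352 dB at 12 bits.

## V. Conclusion

With a threshold schedule, a modulo ADC need not describe a strong signal in order to reject it. In the worst-case model studied here, the coefficient of $\log A$ in the bit depth has order $\rho_2\log(1/\rho_2)$, so it vanishes with the bandwidth of the weak signal. For very narrow signals, $\log\log A+O(1)$ bits are necessary and sufficient. We do not know whether other memoryless quantizers can do better.

## Appendix A: Proof of Theorem 1

By (3), it suffices to find an admissible $f$ with $u_I(0)=1$ and $\|\gamma f[n]\|_{\mathbb T}<2^{-b-1}$ for all $n$. Then $f$ and $-f$ give the same output, and any decoder errs by at least 1 on one of them.

Take $u_Q=0$, $\nu=0$ and $u_I(t)=\operatorname{sinc}^2(t/\tau)$, where $\tau=\lceil4/\rho_2\rceil$ and $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$. If $\gamma<2^{-b-1}$, take $f_1=0$. Assume from now on that $1/\gamma\le2^{b+1}$.

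Fix $\zeta\in(0,1)$ and put $\mu=(1-\rho_1)/\rho_1+\zeta$. Constants in this proof may depend on $\zeta$. The function equal to $\mu$ on $\mathcal F_1$ and to $-1$ elsewhere has positive mean. Let $\chi$ be supported in $\mathcal F_1$ and equal to 1 there except very near the endpoints. Approximating from below and subtracting the mean gives a real polynomial $\Phi$ with $\Phi(0)=0$ such that, on the unit circle,
$$\operatorname{Re}\Phi\le\mu\ \text{ everywhere},\qquad \operatorname{Re}\Phi\le-1\ \text{ on }\operatorname{supp}(1-\chi).$$
For $t\ge1$, write $2^{t\Phi(z)}=\sum_{n\ge0}v_nz^n$, so that $v_0=1$. By (1),
$$\|v^\chi\|_1\le Ct2^{\mu t},\qquad\|v^{1-\chi}\|_1\le Ct2^{-t}.$$
Take $t=(1+\zeta)b+C$, so that the second norm is at most $2^{-b-2}$.

Choose $n_0$ with $\gamma|f_2[n]|\le2^{-b-2}$ for $n<n_0$, and set $y_n=0$ for those $n$. For $n\ge n_0$, choose $y_n\in[-\frac12,\frac12]$ recursively so that $\gamma f_2[n]+(v*y)_n\in\mathbb Z$. This is the recursion of a noise-shaping quantizer [19].

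Then $f_1=v^\chi*y/\gamma$ has spectrum in $\mathcal F_1$, and $\|\gamma f[n]\|_{\mathbb T}\le2^{-b-2}+2^{-b-3}$ for all $n$. Moreover,
$$\log\|f_1\|_\infty\le b+\mu t+\log t+C\le\big(1/\rho_1+O(\zeta)\big)b+C.$$
Recovery is possible only if the right side exceeds $T$. Let $A\to\infty$ and then $\zeta\to0$. ∎

## Appendix B: Proof of Theorem 2

We treat a cosine block; the sine blocks are handled identically. Write
$$2f[n]\cos\Omega_0n=u_I(n)+x[n]+2\nu[n]\cos\Omega_0n,$$
where $x[n]=2f_1[n]\cos\Omega_0n+u_I(n)\cos2\Omega_0n+u_Q(n)\sin2\Omega_0n$. We have $\|x\|_\infty\le4A$. For small $\rho_0$, the spectrum of $x$ lies in $3\Delta\le|\Omega|\le\pi$ for a fixed $\Delta>0$.

*Step 1: The strong signal cancels.* Within a small fixed distance $r$ of the arc $2\Delta\le|\Omega|\le\pi$ of the unit circle,
$$|W(z)|\le L\big[(\cos\Delta+r/2)(1+r)^3\big]^K\le L2^{-cK}.$$
The sequence $w_i\binom ij$ has generating function $z^jW^{(j)}(z)/j!$. Apply Cauchy's estimates and (1), with $\chi$ supported on this arc and equal to 1 near the spectrum of $x$. For $j\in[m]$ we get
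$$\Big|\sum_iw_i\binom ijx[n_0+i]\Big|\le AL^2C^m2^{-cK}.$$
There are constants $C_0$ and $c_0\le 1$ such that this is at most $1/A$ whenever $K=\lceil C_0T\rceil$, $m\le c_0K$ and $A$ is large. Fix this $K$.

*Step 2: The sums do not fold.* Put $\mu_j=\sum_iw_i\binom iju_I(n_0+i)$. Since $\sum_i\binom ij=\binom L{j+1}\le B$, we have $|\mu_j|\le B$. By (2) and Step 1,
$$\sigma_j\equiv\frac{\mu_j}{32B}+E_j\pmod1,\qquad|E_j|\le B2^{-b-1}+\frac3{32A}.$$
If $2^b\ge4B$, then $|\mu_j/(32B)+E_j|<1/2$, so the congruence is an equality. Hence
$$|32B\sigma_j-\mu_j|\le16B^22^{-b}+3B/A.\tag{5}$$

*Step 3: From moments to values.* Let $Q\in\mathcal P_m$ and $h=\lfloor K/m\rfloor$. For $a\in[h]$, interpolate $Q$ at the nodes $K+a+hl$, $l\in[m]$, where $w=1$. On $[0,2L]$ the Lagrange polynomials are bounded by
$$\frac{(2L/h)^{m-1}}{l!\,(m-1-l)!}\le C^m.$$
Averaging over $a$ and using Cauchy–Schwarz gives
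$$\max_{[0,2L]}|Q|^2\le\frac{C^m}L\sum_iw_iQ(i)^2.$$
For $Q=P_t$, the sum equals $P_t(t)$ by (4). Therefore $\max_{[0,2L]}|P_t|\le C^m/L$. The coefficients $p_j(t)$ are the forward differences of $P_t$ at 0, so also $\sum_j|p_j(t)|\le C^m/L$.

By Bernstein's inequality, $u_I(n_0+\cdot)$ differs on $[0,2L]$ from its Taylor polynomial in $\mathcal P_m$ by at most $(\pi\rho_2L)^m/m!$. Equation (4) reproduces that polynomial exactly. Together with (5), the estimation error is at most
$$\Big(\frac{C_1\rho_2L}m\Big)^m+\frac{C_1^mB^22^{-b}}L+\frac{C_1^mB}{AL}$$
for a constant $C_1\ge1$.

*Step 4: Parameters.* Choose
$$m=\lceil3C_1\rho_2L/\varepsilon\rceil,\qquad b=\big\lceil\log\big(4C_1^mB^2/(\varepsilon L)\big)\big\rceil.$$
For small $\rho_0$ and large $A$, we have $m\le c_0K$ and $C_1^mB\le\sqrt A$. Each error term is then at most $\varepsilon/3$. Also $2^b\ge4B$, because $B\ge L$.

If $m=1$, as happens when $\rho_2T\le c$, then $B=L$ and $b\le\log T+C$. Otherwise $\rho_2L\le m\le C\rho_2L$, and
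$$b\le Cm\log(eL/m)\le C\rho_2T\log(1/\rho_2).\qquad∎$$

## Appendix C: Small Integer Vectors in Reed–Solomon Codes

Identify polynomials with their vectors of values on $[N]$. Products of vectors are coordinatewise, and a product of subspaces is the span of such products. A subspace of $\mathbb R^N$ has *height at most $H$* if it is spanned by integer vectors with entries in $[-H,H]$.

Put $\phi(x)=x\log(eN/x)$, with $\phi(0)=0$. This function is increasing, concave and subadditive on $[0,N]$. We have $\binom nj\le2^{\phi(d)}$ for $n\in[N]$ and $j\le d\le N$. Thus multiplication by $\mathcal P_d$ increases a height by a factor of at most $2^{\phi(d)}$.

**Lemma 1.** *For each $\delta\in(0,1)$ there is $C$ with the following property. Let $H\ge N\ge2$, $d=\lceil\delta N\rceil$ and $g\in\mathbb R^N$. If $\Lambda\perp g\mathcal P_d$ has height at most $H$, then the dimension $m$ of its restriction to $\operatorname{supp}g$ satisfies $\phi(m)\le C\log H$.*

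*Proof:* Set the coordinates of $\Lambda$ outside $\operatorname{supp}g$ to zero, and then replace the zeros of $g$ by ones. We may therefore assume that $g$ has no zeros and $m=\dim\Lambda$.

For a prime $p$, let $r_a$ be the dimension of the restriction of $\Lambda$ to the class $a$ modulo $p$. Let $\Lambda_p$ be the direct sum of these restrictions, so that $\dim\Lambda_p=\sum_ar_a$.

*Step 1: For every integer $t\ge1$,*
$$\dim\Lambda\mathcal P_{pt}\ge\Big(1-\frac{2\log H}{t\log p}\Big)\dim\Lambda_p.\tag{6}$$
The polynomials $(x-a)^t$, $a\in[p]$, are pairwise comaximal over $\mathbb Z/p^t\mathbb Z$. By the Chinese remainder theorem, the indicator of each class agrees modulo $p^t$ with an integer polynomial of degree less than $pt$.

Put $r=\dim\Lambda_p$ and $r'=\dim\Lambda\mathcal P_{pt}$, and assume $r>r'$. The restrictions of the generators of $\Lambda$ to the classes contain a nonsingular $r\times r$ submatrix. Its determinant has modulus at most $(rH)^r\le H^{2r}$. This matrix is congruent modulo $p^t$ to an integer matrix of rank at most $r'$. By multilinearity, its determinant is divisible by $p^{t(r-r')}$. This proves (6).

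*Step 2: If $m\ge1$ and $mp\le d/2$, then*
$$\dim\Lambda_p\ge\frac{mpd}{4N}.\tag{7}$$
This is the zero count of Guruswami and Kopparty [15], with additive shifts. The orthogonal complement of $g\mathcal P_d$ is $g^*\mathcal P_{N-d}$, where $g^*_n=(-1)^n\binom{N-1}n/g_n$. Choose a basis $g^*P_1,\dots,g^*P_m$ of $\Lambda$ in which the $P_i$ have distinct degrees, and put
$$V(x)=\det\big(P_i(x+lp)\big)_{1\le i\le m,\ l\in[m]}.$$
Taking successive differences of columns shows that the leading coefficient of $V$ is a nonzero multiple of the Vandermonde determinant of the degrees. So $V\ne0$, and $\deg V\le m(N-d)$.

At each $x\in[N-mp]$, the matrix has rank at most $r_{x\bmod p}$. Hence $V$ vanishes there to order at least $m-r_{x\bmod p}$. Counting zeros gives
$$m(N-d/2)-(2N/p)\dim\Lambda_p\le m(N-d),$$
which is (7).

*Step 3: Growth.* Suppose only that $\Lambda\perp g\mathcal P_{d'}$ with $d'\ge\lceil N/p\rceil$. By interpolation, no nonzero vector of $\Lambda$ is supported in one class. Omitting a class with the largest $r_a$ gives $\dim\Lambda\le(1-1/p)\dim\Lambda_p$. With $t=\lceil4p\log H\rceil$, inequality (6) yields
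$$\dim\Lambda\mathcal P_{pt}\ge\Big(1+\frac1{2p}\Big)\dim\Lambda.\tag{8}$$

*Step 4: Conclusion.* Suppose there are examples with $\phi(m)/\log H\to\infty$. Since $\phi(m)\le2N$, we have $N\to\infty$ and $\log H=o(N)$. Call a sequence of subspaces *light* if it has height $2^{o(N)}$ and is orthogonal to $g\mathcal P_{d-o(N)}$. The given sequence is light, and multiplication by $\mathcal P_{o(N)}$ preserves this property.

There is a light sequence of dimension at least $\delta^2N/32$. If $m\ge d/4$, take $\Lambda$ itself. Otherwise Bertrand's postulate gives a prime $p\in[d/(4m),d/(2m)]$. Put $t=\lceil4\log H/\log p\rceil$. Since $p\le H$ and $\log p\ge c\log(eN/m)$,
$$pt\le CN\log H/\phi(m)=o(N).$$
So $\Lambda\mathcal P_{pt}$ is light. By (6) and (7), its dimension is at least $d^2/(32N)$.

Now fix a prime $p>2/\delta$. By (8), any light sequence yields another whose dimension is larger by a factor of at least $1+1/(2p)$. A fixed number of repetitions gives dimension greater than $N$, a contradiction. ∎

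## Appendix D: Masking in One Window

A strong signal of finite amplitude enforces only approximate orthogonality. We first extend Lemma 1 to that case.

Fix $\kappa\in(0,1)$ and $\eta\in(0,1/8)$, and put $R=2^{\kappa N}$ and $D=\lceil\eta N\rceil$. Take $\eta$ so small that $2^{D+2\phi(D)}\le R^{1/4}$ for large $N$. In this appendix $N$ is large, and constants depend only on $\kappa$ and $\eta$. For an arbitrary $a\in\mathbb R^N$, define
$$\mathcal S_i=\{n:|a_n|\ge R^i\}\quad(i=1,2,3),$$
$$\|k\|_*=\|k\|_1+\max\big\{|\langle k,aP\rangle|:P\in\mathcal P_{2D},\ \|P\|_\infty\le1\big\}.$$
Sup norms of polynomials are taken on $[N]$. A Lagrange polynomial $Q$ for $j+1\le D$ nodes in $[N]$ satisfies
$$\|Q\|_\infty\le(2N)^j/j!\le2^{D+\phi(D)}.\tag{9}$$

**Lemma 2.** *(i) Let $i\in\{1,2\}$. If $k\in\mathbb R^N$ has $\|k\|_*\le R^{1/4}$ and at most $D$ nonzero entries in $\mathcal S_i$, then $|k_n|<1$ on $\mathcal S_{i+1}$.*

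*(ii) There are $\beta\in(0,\kappa)$ and $C$ such that, for $2N\le H\le2^{\beta N}$, the restrictions to $\mathcal S_2$ of the integer vectors with $\|k\|_*\le H$ span a space of dimension $r$ with $\phi(r)\le C\log H$.*

*Proof:* (i) Let $n\in\mathcal S_{i+1}$ and $k_n\ne0$. Let $Q$ be the Lagrange polynomial of $n$ for the nodes $\mathcal S_i\cap\operatorname{supp}k$. Then
$$|a_nk_n|\le|\langle k,aQ\rangle|+R^i\|k\|_1\|Q\|_\infty\le R^i\|k\|_*\|Q\|_\infty\le R^{i+1/2}.$$
Hence $|k_n|\le R^{-1/2}$.

(ii) Choose $\delta\in(0,\eta)$ so that $d=\lceil\delta N\rceil$ has $\phi(d)\le\eta\kappa N/8$. Put $H_s=H^{4^s}$, and choose $\beta$ so that $H_s\le2^{\eta\kappa N/8}$ for all $s\le1/\delta+1$.

Let $\Lambda_0$ be the span of the integer vectors with $\|k\|_*\le H$. We construct spaces $\Lambda_0\supseteq\Lambda_1\supseteq\cdots$, with $\Lambda_s$ spanned by integer vectors satisfying $\|k\|_*\le H_s$. Let $\mathcal U_s$ be the union of the supports in $\Lambda_s$. If $|\mathcal U_s\cap\mathcal S_1|\le D$, stop. By (i), $\Lambda_s$ then vanishes on $\mathcal S_2$.

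Otherwise choose a set $\mathcal J$ of $D$ nodes in $\mathcal U_s\cap\mathcal S_1$, with Lagrange polynomials $Q_l$. We claim that $\Lambda_s\mathcal P_d\ne\mathbb R^{\mathcal U_s}$. If equality holds, there is a nonsingular square integer matrix with rows $(k_n\binom nj)_{n\in\mathcal U_s}$, where $k$ is a generator and $j<d$. For each $l\in\mathcal J$, replace column $l$ by
$$\sum_n\frac{a_n}{a_l}Q_l(n)\cdot(\text{column }n).$$
This only adds multiples of columns outside $\mathcal J$, so it preserves the determinant. By (9), the new entries are at most $H_s2^{D+2\phi(D)}/R\le R^{-1/2}$ in modulus. Thus
$$1\le|\det|\le\big(NH_s2^{\phi(d)}\big)^NR^{-D/2}\le2^{-\eta\kappa N^2/8},$$
a contradiction.

So some nonzero $g$ supported in $\mathcal U_s$ satisfies $\Lambda_s\perp g\mathcal P_d$ exactly. Some $k\in\Lambda_s$ has $gk\ne0$. Since $gk\perp\mathcal P_d$, it follows that $|\operatorname{supp}g|>d$. By Lemma 1, the restriction of $\Lambda_s$ to $\operatorname{supp}g$ has dimension $m_s\ge1$ with $\phi(m_s)\le C\log H_s$.

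Let $\Lambda_{s+1}$ be spanned by the integer vectors of $\Lambda_s$ that vanish on $\operatorname{supp}g$ and have $\|k\|_*\le H_{s+1}$. We use Siegel's lemma: $m$ homogeneous equations in $2m$ unknowns, with integer coefficients bounded by $H$, have a nonzero integer solution bounded by $2mH$.

Within $\Lambda_s$, vanishing on $\operatorname{supp}g$ is equivalent to vanishing at $m_s$ suitable coordinates. So any $2m_s$ generators have a nontrivial integer combination that vanishes on $\operatorname{supp}g$ and has norm at most $4m_s^2H_s^2\le H_{s+1}$. Hence $\Lambda_{s+1}$ has codimension less than $2m_s$ in $\Lambda_s$.

Each step removes more than $d$ points from $\mathcal U_s$, so we stop within $1/\delta$ steps. Then $r\le2\sum_sm_s$, and $\phi(r)\le2\sum_s\phi(m_s)\le C\log H$. ∎

We next use Håstad's theorem [18]. For a full-rank lattice $\mathcal L$ in Euclidean $\mathbb R^r$ and $x\notin\mathcal L$, it gives a nonzero dual vector $k$ with
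$$\frac{\|\langle k,x\rangle\|_{\mathbb T}}{|k|}\ge\frac{\operatorname{dist}(x,\mathcal L)}{6r^2+1}.$$

**Lemma 3.** *Let $\mathcal K\subset\mathbb R^r$ be a symmetric convex body, and let $h_{\mathcal K}(k)=\max_{y\in\mathcal K}\langle k,y\rangle$. If $\langle k,x\rangle\in\mathbb Z$ for all $k\in\mathbb Z^r$ with $h_{\mathcal K}(k)\le4r^3$, then $x\in\mathcal K+\mathbb Z^r$.*

*Proof:* By John's theorem, some Euclidean structure has a unit ball $\mathcal B$ with $\mathcal B\subseteq\mathcal K\subseteq\sqrt r\,\mathcal B$. If the conclusion fails, then $\operatorname{dist}(x,\mathbb Z^r)>1$ in this structure. Håstad's vector then has $\langle k,x\rangle\notin\mathbb Z$ and $h_{\mathcal K}(k)\le\sqrt r\,(6r^2+1)/2\le4r^3$. ∎

**Lemma 4.** *Let $1\le M\le2^{\beta N/2}$. There is a subspace $U\subseteq\mathbb R^{\mathcal S_3}$ of codimension $m$, with $\phi(m)\le C\log(MN)$, that has the following property. For each $x\in U$, extended by zero, some $P\in\mathcal P_{2D}$ with $\|P\|_\infty\le1$ satisfies*
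$$\|x_n+a_nP(n)\|_{\mathbb T}\le2/M\quad\text{for all }n\in[N].$$
*If $M\le cN$, one can take $m=0$.*

*Proof:* Put $H=4MN^3$, and call an integer vector *short* if $\|k\|_*\le H$. The body
$$\mathcal K=\{aP:P\in\mathcal P_{2D},\ \|P\|_\infty\le1\}+[-1/M,1/M]^N$$
has $h_{\mathcal K}(k)\ge\|k\|_*/M$. By Lemma 3, every vector whose inner products with all short vectors are integers lies in $\mathcal K+\mathbb Z^N$.

Let $U$ consist of the vectors supported in $\mathcal S_3$ that are orthogonal to all short vectors. Its codimension is at most the rank $r$ in Lemma 2(ii). This proves the first assertion.

Now let $M\le N$. Then $\phi(r)\le C\log N$, which forces $r\le r_0$ for a constant $r_0$. Assume $4r_0^3M\le D$ and, without loss of generality, $r\ge1$. Let $x$ be any vector supported in $\mathcal S_3$. Let $\Gamma\subseteq\mathbb Z^{\mathcal S_2}$ be the lattice generated by the restrictions of the short vectors.

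Consider $k\in\Gamma$ with $\|k\|_1\le4r^3M$. It has at most $D$ nonzero entries. Express it through $r$ short vectors with independent restrictions. By Cramer's rule the coefficients are at most $r!H^r$ in modulus. So $k$ extends to a real vector $\tilde k$ with
$$\|\tilde k\|_*\le r\,r!\,H^{r+1}\le R^{1/4}.$$
By Lemma 2(i) and integrality, $k$ vanishes on $\mathcal S_3$. Thus $\langle k,x\rangle=0$.

Take a basis $v_1,\dots,v_r$ of $\Gamma$ and put $\Pi y=(\langle v_i,y\rangle)_i$. The body $\Pi[-1/M,1/M]^{\mathcal S_2}$ has support function $t\mapsto\|\sum_it_iv_i\|_1/M$. By the previous paragraph, Lemma 3 applies in dimension $r$ to $\Pi x$. It gives a vector $y$ supported in $\mathcal S_2$ with $\|y\|_\infty\le1/M$ and $\Pi(x-y)\in\mathbb Z^r$.

Then $x-y$ has integer inner products with all short vectors. Hence $x-y\in\mathcal K+\mathbb Z^N$, as required. ∎

## Appendix E: Proof of Theorem 3

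*Step 1: A supply of strong signals.* Choose an interior point $\Omega_1$ of $\mathcal F_1$ such that $\Omega_1/2\pi$ is rational with odd denominator. Then $|\cos\Omega_1n|\ge c$ for all $n$. Choose a small $\Delta>0$ and a cutoff $\chi$, supported in $\mathcal F_1$, that equals 1 on $\pm\Omega_1+[-2\Delta,2\Delta]$.

Put $N=\lceil C_2T\rceil$, where $C_2\ge1$ is so large that $(\cos\Delta)^{N/2}\le A^{-2}$. Set $\kappa=1/(10C_2)$, so that $R\le2A^{1/10}$. Define
$$h_n=2^{1-N}\binom{N-1}n\cos\Omega_1n\quad(n\in[N]),$$
and $h_n=0$ elsewhere. Let $\mathcal I$ be an interval of $D$ indices at the center of $[N]$. Choose $\eta$ as in Appendix D, and also so small that, for large $N$,
$$2^{2D+\phi(2D)}\le R,\qquad|h_n|\ge1/R\ \text{ on }\mathcal I.$$

For $j<2D$, put $\psi_j[n]=h_n\binom nj$. We use the identity
$$2^{1-N}\sum_n\binom{N-1}n\binom njz^n=\binom{N-1}j\Big(\frac z2\Big)^j\Big(\frac{1+z}2\Big)^{N-1-j}.$$
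Together with (1), it gives
$$\|\psi_j\|_1\le2^{\phi(2D)},\qquad\|\psi_j^{1-\chi}\|_1\le CN2^{\phi(2D)}A^{-2}.$$
A polynomial $P\in\mathcal P_{2D}$ with $\|P\|_\infty\le1$ has coefficients at most $2^{2D}$ in the binomial basis. Consider any finite sum
$$s[n]=R^5\sum_l(hP_l)[n-lD],\qquad P_l\in\mathcal P_{2D},\ \|P_l\|_\infty\le1.\tag{10}$$
It has the form $\sum_{j<2D}y_j*\psi_j$ with $\|y_j\|_\infty\le R^52^{2D}$. For large $A$, therefore,
$$\|s\|_\infty\le NR^6\le\frac A2,\qquad\|s-s^\chi\|_\infty\le\frac{CN^2R^6}{A^2}\le\frac1{2A}.$$
So $s$ is an admissible strong signal $s^\chi$ plus noise of size at most $1/(2A)$.

*Step 2: Masking a block.* Fix a schedule. The blocks $lD+\mathcal I$ tile $\mathbb Z$, and each integer lies in at most $J=\lceil1/\eta\rceil+1$ windows $lD+[N]$. Put $M=8J2^b$. If $M>2^{\beta N/2}$, then $b\ge cT$ and the claimed bound holds. Assume otherwise; in particular $M\le R$.

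Apply Lemma 4 in window $l$ with $a_n=R^5\gamma_{lD+n}h_n$. Call the resulting subspace $U_l$, and let $m$ be the largest codimension over all $l$.

Given a weak signal with $u_Q=0$, put $x^{(l)}_n=\gamma_{lD+n}f_2[lD+n]$ for $n\in\mathcal I\cap\mathcal S_3$, and zero elsewhere. On $\mathcal I\setminus\mathcal S_3$ we have $\gamma_{lD+n}\le1/R\le1/M$. So if $x^{(l)}\in U_l$, some $P_l$ as in (10) satisfies
$$\Big\|\gamma_n\Big(f_2[n]\,\mathbf 1_{lD+\mathcal I}(n)+R^5(hP_l)[n-lD]\Big)\Big\|_{\mathbb T}\le\frac3M\tag{11}$$
on window $l$. The expression vanishes outside that window.

*Step 3: Choosing the weak signal.* Put $\tau=\lceil4/\rho_2\rceil$, and suppose that $m\tau<D$. For $\theta\in\mathbb R^G$, let
$$u_I(t)=\sum_{i=1}^G\theta_i\operatorname{sinc}^2(t/\tau-i).$$
This function has the required bandwidth, and $u_I(i\tau)=\theta_i$. Since $\sum_{i\in\mathbb Z}\operatorname{sinc}^2(x-i)=1$, we have $\|u_I\|_\infty=\|\theta\|_\infty$.

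There is a $Y$, independent of $G$, such that $|u_I|\le\|\theta\|_\infty/(2A)$ outside $[-Y,G\tau+Y]$. Cover the integers in this interval by at most $(G\tau+2Y)/D+2$ blocks, with union $\mathcal E$.

Requiring $x^{(l)}\in U_l$ imposes at most $m$ homogeneous linear conditions on $\theta$ per block. Because $m\tau<D$, there are fewer than $G$ conditions when $G$ is large. Choose a solution with $\|\theta\|_\infty=1$, form (10) from the corresponding $P_l$, and set
$$f=s+f_2\mathbf 1_{\mathcal E}=s^\chi+f_2+\nu,\qquad\nu=s-s^\chi-f_2\mathbf 1_{\mathbb Z\setminus\mathcal E}.$$
This input is admissible and absolutely summable. Summing (11) gives
$$\|\gamma_nf[n]\|_{\mathbb T}\le3J/M<2^{-b-1}\quad\text{for all }n.$$
By (3), both $f$ and $-f$ produce the all-zero output. Any decoder errs by at least $1>\varepsilon$ on one of them.

*Step 4: Counting bits.* Such an input exists unless $m\ge D/\tau$. In that case $m\ge1$, so Lemma 4 forces $M>cN$, that is,
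$$b\ge\log T-C.$$
Using this bound and Lemma 4 once more,
$$c\,\rho_2T\log(1/\rho_2)\le\phi(D/\tau)\le\phi(m)\le C\log(MN)\le Cb.\qquad∎$$
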